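# On the Group Size Needed for Causal Inference with Model-Based Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regressions of estimated group-level parameters on a policy when some groups must be discarded because their design matrix is singular. Suppose there are $G$ groups, and a group of size $n_g$ is discarded with probability $O(e^{-cn_g})$. Arkhangelsky, Yanagimoto and Zohar show that the two-step Minimum Distance (MD) estimator matches an oracle that observes the parameters if $\sum_g e^{-cn_g}\ll\sqrt G$. We determine the best exponent $\beta(c)$ that can replace $c$ in this growth condition. A reweighted MD estimator matches the oracle for every exponent below $\beta(c)$, with arbitrary regressors and no auxiliary data. For exponents above $\beta(c)$, no estimator is uniformly $\sqrt G$-consistent, even when the policy is randomized and its effect is constant. We find $\beta(c)$ in closed form for $c\ge\log(4/3)$ and show that it lies between $3.81c$ and $5.67c$ otherwise. The same threshold holds for a class of models whose first-step estimates are biased.

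## 1 Introduction

Many policy evaluations have an outcome that must itself be estimated, such as the child penalty in a municipality. Arkhangelsky, Yanagimoto and Zohar (2024), henceforth AYZ, show that pooled regressions are generally inconsistent in this setting, because the policy changes the weight each group receives. They recommend estimating the parameter within each group and then regressing the estimates on the policy.

This procedure discards groups whose design matrix is singular, and the policy can affect which groups those are. The main inferential result of AYZ, their Proposition 3, says when this selection is harmless. Suppose first-step estimates are conditionally unbiased and group $g$ is discarded with probability at most $Ce^{-cn_g}$. Then MD is asymptotically equivalent to the oracle regression provided

$$\sum_{g=1}^G e^{-cn_g}=o(\sqrt G).\tag{1}$$

With equal group sizes, the bound on the discard probability must be $o(G^{-1/2})$. When too many groups are lost, AYZ turn to external information on the population design matrices. This paper asks how far (1) can be relaxed without such information, and makes three contributions.

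First, we construct weights for the retained groups under which MD matches the oracle whenever

$$\sum_{g=1}^G e^{-bn_g}=o(\sqrt G)\quad\text{for some } b<\beta(c).\tag{2}$$

The exponent $\beta(c)$ always exceeds $c$. It depends on neither the number of regressors nor their distribution. For $c\le\log(4/3)$ and equal group sizes, a discard probability of $G^{-0.131}$ is admissible. The usual robust standard errors remain valid.

Second, we show that no estimator can improve on $\beta(c)$. The threshold for a common group size is therefore $\log G/(2\beta(c))$, including the leading constant. We also show that the policy effect is not identified with bounded groups. The inconsistency that AYZ find for GMM and MD thus extends, in that regime, to every estimator.

Third, we remove conditional unbiasedness for models with a bounded positive semidefinite Jacobian and obtain the same threshold. These include best linear predictors and Wald ratios under one-sided noncompliance, which AYZ's result excludes (see their Remark 4.1).

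Our analysis relates to work on random coefficient panel models, where discarded groups are called stayers (Chamberlain, 1992; Graham and Powell, 2012). Chernozhukov et al. (2013) give bounds that shrink with the probability of staying, which is the rate in (1). The closest earlier idea is that of Lee and Weidner (2021), who bound treatment effects in small strata using unbiased estimates of polynomials in an unknown propensity score. Davezies et al. (2021) use Chebyshev approximation in fixed effects logit models, and Beyhum et al. (2026) obtain exponentially small bias in likelihood-based panel models. For grouped moment conditions, Bonhomme et al. (2026) reduce the bias to order $n^{-(q+1)/2}$ with a correction of order $q$. We know of no earlier result that gives the threshold constant for the present problem.

We also borrow from the literature on unseen species. Correcting for unobserved categories with signed weights goes back to Good and Toulmin (1956), and Chebyshev weights for this purpose are due to Wu and Yang (2019). Zeng et al. (2024) and Tan and Syrgkanis (2026) apply polynomial methods to treatment effects with many strata. Our lower bound follows the duality and complex-analytic approach of Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019). These tools apply to counts, whereas a design matrix can be singular in a continuum of ways. Our main new step is an interpolation identity that reduces an arbitrary design to binomial counts with no loss in the exponent.

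Section 2 describes the framework. Section 3 defines $\beta(c)$ and gives the impossibility results, and Section 4 constructs the estimators. Section 5 reports magnitudes and Section 6 concludes. Appendix A contains all proofs.

## 2 Framework

### 2.1 Motivating Example: Earnings of New Mothers

Let $E_{g,i}$ indicate a first birth, which has probability $p_g\ge\underline p$ in municipality $g$. Let $\theta_g$ be the mean earnings change among new mothers. The number of births $S_g$ among $n$ sampled women is binomial. The group is discarded when $S_g=0$, which has probability at most $e^{-cn}$ for $c=-\log(1-\underline p)$.

Ordinary MD needs condition (1). To see this, let the policy $W_g\in\{0,1\}$ and $\theta_g\in\{-1,1\}$ be independent fair coins. Set $p_g=\underline p$ if $W_g=\theta_g=1$, and $p_g=1$ otherwise. The policy has no effect on $\theta_g$, yet the population slope among retained groups is $-e^{-cn}/(2-e^{-cn})$.

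Now give each group the weight $1-v(S_g)$, where $v(0)=1$. Ordinary MD takes $v(s)=\mathbf 1\{s=0\}$. The selection bias is governed by the mean of $v(S_g)$, which other choices can make smaller. For example, $v(s)=(-1)^s$ has mean $(1-2p_g)^n$, roughly the square of the discard probability when births are rare. However, these weights are noisy. To match the oracle, $v(S_g)$ must have both a very small mean and a vanishing second moment.

### 2.2 Formal Setup

We follow AYZ's notation. Group $g$ has a policy $W_g$, a distribution $F_g$, and $n_g$ independent observations $D_{g,i}\sim F_g$. The sizes are deterministic. Sizes and distributions may change with $G$, while dimensions are fixed. Let $\mathcal F$ be the $\sigma$-field generated by $(W_g,F_g)_{g\le G}$. The outcome is

$$\theta_g=H_{2,g}^{-1}H_{1,g}\in\mathbb R^k,\qquad H_{j,g}=\mathbb E_{F_g}[h_j(D_{g,i})].$$

The oracle minimizes $\sum_g\|\theta_g-\alpha-\Gamma\lambda_g-BW_g\|^2$ subject to $\Gamma^\top\alpha=0$ and $B\in\mathcal B_0$, a linear space. Let $M_\Gamma$ be the projection orthogonal to the columns of $\Gamma$. Let $\phi$ be linear coordinates for $(\alpha,B)$, and define $X_g$ by $X_g\phi=M_\Gamma(\alpha+BW_g)$. The oracle coefficients and residuals are

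$$\phi^\star=\Big(\sum_gX_g^\top X_g\Big)^{-1}\sum_gX_g^\top\theta_g,\qquad r_g=M_\Gamma\theta_g-X_g\phi^\star,$$

and $B^\star$ is the policy component of $\phi^\star$.

**Assumption 2.1.** (a) Given $\mathcal F$, the samples are independent across groups. (b) $\max_g(\|W_g\|+\|r_g\|)=O_p(1)$ and $\|(G^{-1}\sum_gX_g^\top X_g)^{-1}\|=O_p(1)$.

Let $\hat H_{j,g}$ be the sample moments, and let $\omega_g$ indicate that $\hat H_{2,g}$ is invertible. Put $\hat\theta_g=\hat H_{2,g}^{-1}\hat H_{1,g}$ if $\omega_g=1$ and $\hat\theta_g=0$ otherwise. Write $\varepsilon_g=\omega_g(\hat\theta_g-\theta_g)$.

**Assumption 2.2.**

(a) The matrix $h_2$ is symmetric positive semidefinite and depends only on a subvector $\tilde D_{g,i}$, and $\mathbb E_{F_g}[h_1-h_2\theta_g\mid\tilde D_{g,i}]=0$.

(b) $\mathbb P_{F_g}[\omega_g=0]\le Ce^{-cn_g}$ for constants $C\ge1$ and $c>0$.

(c) The variances $\sigma_g^2=\mathbb E_{F_g}[\|\varepsilon_g\|^2\mid\{\tilde D_{g,i}\}_i]$ satisfy $\max_g\sigma_g^2=O_p(1)$ and $G^{-1}\sum_g\sigma_g^2\to_p0$.

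These assumptions add two things to those in AYZ's Proposition 3 and its proof. Independence across groups is imposed on the samples, rather than only on the errors $\varepsilon_g$. Also, $h_2$ is positive semidefinite. This holds for least squares, and any linear conditional moment restriction takes this form after multiplication by $h_2^\top$. In the other direction, part (c) is weaker than AYZ's requirement $\sigma_g^2=O(1/n_g)$ under either (1) or (2).

## 3 Limits to Estimation

### 3.1 The Critical Exponent

Put $\underline p=1-e^{-c}$ and $\mathcal I=[\underline p,1]$. Write $\mathbb E_{n,p}$ for expectation over $S\sim\mathrm{Bin}(n,p)$. For $v:\{0,\dots,n\}\to\mathbb R$, define

$$\|v\|_{\rm b}=\max_{p\in\mathcal I}|\mathbb E_{n,p}v(S)|,\qquad\|v\|_{\rm s}^2=\max_{p\in\mathcal I}\mathbb E_{n,p}v(S)^2.$$

The trade-off in Section 2.1 leads to a convex program and its rate of decay:

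$$\delta_n=\min\{\|v\|_{\rm b}:v(0)=1,\ \|v\|_{\rm s}\le1\},\qquad\beta(c)=-\lim_{n\to\infty}\frac{\log\delta_n}{n}.\tag{3}$$

The feasible set is nonempty and compact, so a minimizer $v_n^\circ$ exists. Lemma 1 shows that the limit exists.

**Proposition 1 (Value of the Exponent).** *Let $a=\sqrt{1-e^{-c}}$ and $L=\log\frac{1+a}{1-a}=c+2\log(1+a)$.*

*(a) We have $\min(1,2a)L\le\beta(c)\le L$. In particular, $\beta(c)=L$ for $c\ge\log(4/3)$, and $\beta(c)>3.818c$ for $c\le\log(4/3)$.*

*(b) We have $\beta(c)\le5.67c$ for every $c$, and $\liminf_{c\to0}\beta(c)/c\ge\pi^2/2>4.93$.*

### 3.2 A Lower Bound for All Estimators

We use the model of Section 2.1 without outcome noise. Thus $k=1$, $\Gamma=0$, and $D_{g,i}=(E_{g,i},\theta_gE_{g,i})$, with $h_1=\theta_gE_{g,i}$, $h_2=E_{g,i}$ and $p_g\in\mathcal I$. Call a data-generating process *simple* if groups are i.i.d., $W_g$ is a fair coin independent of the potential distributions $F_g(\cdot)$, and $\theta_g(w)=\alpha_g+B_0w$. Simple processes satisfy AYZ's Assumption 3.1.

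**Proposition 2 (Impossibility).** *Let $n_g=n$ for all $g$.*

*(a) Suppose $n\le\log G/(2b)$ for some fixed $b>\beta(c)$. There are $\gamma>0$ and two sequences of simple processes $\mathbb P_\pm$, with $B_0=\pm G^{-1/2+\gamma}$, such that Assumptions 2.1 and 2.2 hold, $\sqrt G(B^\star-B_0)\to_dN(0,4)$, and every estimator $\hat B$ satisfies*

$$\liminf_{G\to\infty}\ \max_\pm\ \mathbb P_\pm\big[|\hat B-B_0|\ge G^{-1/2+\gamma}\big]\ge\tfrac12.$$

*(b) For each fixed $n$, there are two simple processes with $B_0=\pm e^{-Ln}$ that generate the same distribution of the data.*

In both constructions, the policy changes how fertility covaries with $\alpha_g$. The resulting selection conceals the effect of the policy on $\theta_g$.

## 4 Minimum Distance Estimation

### 4.1 Reweighting the Retained Groups

Fix $b\in(0,\beta(c))$ and $\eta>0$ with $(1-2\eta)\beta(c)>b$. For a group of size $n$, put $\ell=\lfloor\eta n\rfloor$ and

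$$v_n(s)=v^\circ_{n-\ell}(s)\binom{n-\ell}{s}\Big/\binom ns\quad(s\le n-\ell),\qquad v_n(s)=0\quad(s>n-\ell).\tag{4}$$

The ratio of binomial coefficients damps the solution of (3) so that its second moment vanishes.

With general regressors, no single count determines whether a group is discarded, so we use a short sequence of counts. Let $R_i$ be the range of $h_2(\tilde D_{g,i})$. The group is retained exactly when $R_1+\dots+R_n=\mathbb R^k$. Let

$$\{0\}=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_J,\qquad J<k,$$

be the distinct proper subspaces among the partial sums $R_1+\dots+R_i$, $0\le i\le n$. Let $S_j=\#\{i\le n:R_i\not\subset V_j\}$. Then $S_0>\dots>S_J$, and $S_J=0$ exactly when the group is discarded. Define

$$w_g=1-\sum_{j=0}^Jv_n(S_j)\prod_{l\ne j}\frac{S_l}{S_l-S_j}.\tag{5}$$

The sum is the value at zero of the polynomial that interpolates $v_n$ at these counts. Since $v_n(0)=1$, discarded groups receive weight zero. The reweighted estimator is

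$$\hat\phi=\Big(\sum_gw_gX_g^\top X_g\Big)^{-1}\sum_gw_gX_g^\top\hat\theta_g,\tag{6}$$

with policy component $\hat B$.

**Remark 4.1 (Child penalties).** Averaging (5) over orderings of the units preserves its mean and cannot raise its variance, so our results also hold for the averaged weight. In AYZ's regression on an intercept and a birth indicator, with $S$ births, that weight is $1-v_n(S)-v_n(n-S)+v_n(n)$.

### 4.2 Inference for the Reweighted Estimator

Let $\hat Q=G^{-1}\sum_gw_gX_g^\top X_g$ and $\hat r_g=M_\Gamma\hat\theta_g-X_g\hat\phi$. The robust variance estimator is

$$\hat V=\hat Q^{-1}\Big(\frac1G\sum_gw_g^2X_g^\top\hat r_g\hat r_g^\top X_g\Big)\hat Q^{-1}.$$

Let $\hat V^\star$ be its oracle counterpart, with unit weights and residuals $r_g$. The following is our main result.

**Proposition 3 (Oracle Equivalence).** *Suppose Assumptions 2.1 and 2.2 hold, $0<b<\beta(c)$, and $G^{-1}\sum_ge^{-bn_g}\to0$. Then*

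$$\hat B-B^\star=O_p\Big(\frac1G\sum_ge^{-bn_g}\Big)+o_p(G^{-1/2}),\qquad\hat V-\hat V^\star\to_p0.$$

*In particular, if $\sum_ge^{-bn_g}=o(\sqrt G)$ and $\sqrt G(B^\star-B_0)\to_dN(0,V_{B^\star})$, then $\sqrt G(\hat B-B_0)\to_dN(0,V_{B^\star})$.*

Propositions 2 and 3 together give the threshold.

**Corollary 1 (Sharp Threshold).** *Let $n_g=n$ and $n/\log G\to t$. If $t>1/(2\beta(c))$, one estimator satisfies $\sqrt G(\hat B-B^\star)\to_p0$ along every sequence obeying Assumptions 2.1 and 2.2. If $t<1/(2\beta(c))$, no estimator does so, even in the model of Section 3.2.*

**Remark 4.2 (Choosing the weights).** The weights depend on $c$ but not on $C$, and they remain valid if the true $c$ is larger than the one used. One can therefore choose any $c$ with $2t\beta(c)>1$ from the sample sizes alone. Assumption 2.2(b) bounds the discard probability of every group. A small observed share of discarded groups does not by itself imply it.

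### 4.3 Removing Conditional Unbiasedness

When only the unconditional moment restriction holds, $\hat\theta_g$ is generally biased even in retained groups. We then correct the first step itself.

**Assumption 4.1.** The matrix $h_2$ is symmetric with $0\preceq h_2\preceq I_k$. Moreover, $H_{2,g}\succeq(1-e^{-c})I_k$ and $\max_g\mathbb E_{F_g}\|h_1\|^2=O_p(1)$.

This covers least squares with regressors in the unit ball and an arbitrary conditional mean. It also covers the Wald ratio when a binary instrument $Z$ has known mean $\mu_Z$ and the binary treatment satisfies $E\le Z$. In that case, take $h_2=E$ and $h_1=(Z-\mu_Z)Y/(1-\mu_Z)$.

**Proposition 4 (Unconditional Moments).** *Under Assumptions 2.1 and 4.1, for each $b\in(0,\beta(c))$ there are first-step estimators $\tilde\theta_g$, defined for every sample, with*

$$\|\mathbb E_{F_g}\tilde\theta_g-\theta_g\|\le K\varsigma_ge^{-bn_g},\qquad\mathbb E_{F_g}\|\tilde\theta_g-\theta_g\|^2\le K\varsigma_g^2/n_g.$$

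*Here $\varsigma_g^2=\mathbb E_{F_g}\|h_1\|^2$, and $K$ depends only on $(b,c,k)$. If $G^{-1}\sum_ge^{-bn_g}\to0$, unweighted MD based on $\tilde\theta_g$ satisfies the conclusions of Proposition 3.*

The processes in Proposition 2(a) satisfy Assumption 4.1, so $\beta(c)$ is again the best possible exponent. The estimator is constructed in Appendix A.4. It reduces matrix inversion to a scalar problem along a random direction, and then removes the excess variance by a recursion that does not increase the bias.

## 5 Numerical Illustration

The table evaluates Proposition 1 for equal group sizes. The last column gives the exponent $x$ for which the discard bound $e^{-cn}$ equals $G^{-x}$ at the threshold. Ordinary MD has $x=1/2$. Ranges reflect the bounds in Proposition 1.

| $\underline p$ | Threshold for $n/\log G$, ordinary MD | Optimal threshold | $x$ |
|---|---|---|---|
| 0.50 | 0.72 | 0.28 | 0.197 |
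| 0.25 | 1.74 | 0.46 | 0.131 |
| 0.10 | 4.75 | 0.83 to 1.21 | 0.088 to 0.128 |
| 0.05 | 9.75 | 1.71 to 2.46 | 0.088 to 0.127 |

These are leading-order comparisons and are not finite-sample guarantees.

## 6 Conclusion

Reweighting the retained groups extends oracle inference to substantially smaller groups than ordinary MD allows, and the resulting exponent cannot be improved. Optimality is over the classes defined by our assumptions, so a model with further restrictions on the design may admit a larger exponent. We leave open the behavior exactly at the threshold, a closed form for $\beta(c)$ when $c<\log(4/3)$, and the sharp constant for general IV systems.

# Supplementary Appendix

## A Proofs

Write $\beta=\beta(c)$, $f_{n,p}$ for the binomial mass function, and $q_v(p)=\mathbb E_{n,p}v(S)$. The map $v\mapsto q_v$ is a bijection onto the real polynomials of degree at most $n$, and $q_v(0)=v(0)$.

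Let $T_n$ be the Chebyshev polynomial. If a real polynomial $q$ of degree at most $n$ has $|q|\le1$ on $[-1,1]$, then $|q(x)|\le T_n(x)$ for $x\ge1$ and $|q'|\le n^2$ on $[-1,1]$. These are the polynomial inequalities of Chebyshev and Markov (Borwein and Erdélyi, 1995). Since $\cosh L=(1+\underline p)/(1-\underline p)$, the first gives

$$|v(0)|\le e^{Ln}\|v\|_{\rm b}.\tag{A.1}$$

Writing $x=\cos\vartheta$ also shows that, for complex $x$,

$$|T_d(x)|\le\exp\Big(d\operatorname{arccosh}\frac{|x-1|+|x+1|}2\Big).\tag{A.2}$$

Lemmas 1–4 are stated and proved in Section A.5.

### A.1 Proof of Proposition 1

**Part (a).** Inequality (A.1) gives $\beta\le L$. For the lower bound, let $\gamma=\min(1,2a)$, $d=\lfloor\gamma n\rfloor$, and

$$q(z)=T_d\Big(\frac{1+\underline p-2z}{1-\underline p}\Big)\Big/\cosh(dL).$$

Then $q(0)=1$ and $|q|\le2e^{-dL}$ on $\mathcal I$. Put $\rho=|z|+|1-z|\ge1$ and $\Phi(\rho)=\operatorname{arccosh}\frac{\rho+\underline p}{1-\underline p}$. By (A.2), $|q(z)|\le2e^{d(\Phi(\rho)-\Phi(1))}$. Moreover,

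$$\Phi'(\rho)^{-2}=\rho^2-1+2\underline p(\rho+1)\ge\gamma^2\rho^2,$$

because the inequality holds at $\rho=1$ and the left side has the larger derivative. Hence $|q(z)|\le2\rho^n$, and Lemma 2 gives $\beta\ge\gamma L$.

Finally, $2aL=4\sum_{j\ge1}\underline p^j/(2j-1)$ and $c=\sum_{j\ge1}\underline p^j/j$. The ratio of their coefficients decreases in $j$, so $2aL/c$ decreases in $\underline p$. At $\underline p=1/4$ it equals $\log3/\log(4/3)>3.818$.

**Part (b), upper bound.** Let $v=v_n^\circ$ and $Q(\zeta)=q_v(1-e^{-c\zeta^2})$. For $\lambda=c\zeta^2$ and $p=1-e^{-|\lambda|}$,

$$|e^{-\lambda}|=e^{|\lambda|-\operatorname{Re}\lambda}(1-p),\qquad|1-e^{-\lambda}|\le e^{|\lambda|-\operatorname{Re}\lambda}p.$$

If $|\zeta|\ge1$, then $p\in\mathcal I$ and $\mathbb E_{n,p}|v|\le1$, so $|Q(\zeta)|\le e^{2cn(\operatorname{Im}\zeta)^2}$. Let $\Omega$ be the strip $|\operatorname{Im}\zeta|<1$ with the real rays $|\zeta|\ge1$ removed. The entire function $Q$ is bounded on $\Omega$. Its modulus is at most $e^{2cn}$ on the edges of the strip and at most $\delta_n$ on the rays.

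By the two-constants theorem (Ransford, 1995, Section 4.3), the log-modulus of a bounded holomorphic function is at most the average of its boundary bounds under harmonic measure. Thus

$$0=\log|Q(0)|\le2cn\xi+(1-\xi)\log\delta_n,$$

where $\xi$ is the harmonic measure of the edges at $0$.

Put $t=\tanh(\pi/2)$. The map $\zeta\mapsto t/\tanh(\pi\zeta/2)$ sends $\Omega$ conformally onto the complement of $[-1,1]$ in the Riemann sphere. It sends $0$ to $\infty$ and the edges to $[-t,t]$. Harmonic measure at $\infty$ is the arcsine law, so $\xi=\frac2\pi\arcsin t<0.7391$. Therefore $\beta\le2c\xi/(1-\xi)<5.67c$.

**Part (b), lower bound.** Let $\vartheta_0=2\arcsin a$ and, for $|t|<1$,

$$\Lambda(t)=\sup_y(ty-\log\cosh y)=\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)}.$$

For small $c$, choose $\tau\in(0,1)$ with $\Lambda(\tau)/\tau=\pi\vartheta_0/4$. As $c\to0$, we have $\tau\sim\pi\sqrt c$ and $\Lambda(\tau)\sim\pi^2c/2$. It suffices to prove $\beta\ge\Lambda(\tau)$.

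Set $d=\tau n$, $N=\lceil\sqrt n\rceil$, $\sigma=\vartheta_0/N$, and $x_l=d\sqrt{1-l^2/N^2}$ for $1\le l\le N$. Write $\operatorname{shc}y=\sinh(y)/y$, and let $I_0$ be the modified Bessel function. The density proportional to $I_0(x_l\sqrt{\sigma^2-\vartheta^2})$ on $[-\sigma,\sigma]$ is the window of Kaiser (1974). Its characteristic function at $j$ is

$$\operatorname{shc}\big(\sigma\sqrt{x_l^2-j^2}\big)\big/\operatorname{shc}(\sigma x_l).$$

Let $\chi$ be the convolution of these $N$ densities. It is continuous and supported on $[-\vartheta_0,\vartheta_0]$. Convolution preserves symmetric unimodality, so $\chi$ is largest at zero and $2\pi\chi(0)\ge1$.

Comparing monotone Riemann sums with areas of quarter discs gives

$$\frac1N\sum_lx_l\ge d\Big(\frac\pi4-\frac1N\Big),\qquad\frac1N\sum_l\sqrt{(x_l^2-j^2)_+}\le\frac{\pi d}4\Big(1-\frac{j^2}{d^2}\Big)_+.$$

Also, $|\operatorname{shc}y|\le e^{|\operatorname{Re}y|}\min(1,1/|y|)$, and $\operatorname{shc}y\ge e^y/(1+2y)$ for $y\ge0$. The characteristic function of $\chi$ therefore satisfies, uniformly in $j$,

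$$|\hat\chi(j)|\le\exp\{-n\Lambda(\tau)\min(j^2/d^2,1)+o(n)\}.\tag{A.3}$$

For $|j|\ge2d$, the bound holds with an additional factor $4/(\sigma j)^2$.

Let $q(z)=\sum_{|j|\le d}\hat\chi(j)T_{|j|}(1-2z)$. At $z=\sin^2(\vartheta/2)$ with $\vartheta\in[0,\pi]$, this is a partial Fourier sum of $2\pi\chi(\vartheta)$. By (A.3), its remainder is at most $e^{-n\Lambda(\tau)+o(n)}$. Hence $q(0)\ge1-o(1)$, and $|q|\le e^{-n\Lambda(\tau)+o(n)}$ on $\mathcal I$.

For complex $z$, write $|z|+|1-z|=\cosh y$ with $y\ge0$. By (A.2), for $0\le j\le d$,

$$|T_j(1-2z)|\le e^{jy}\le e^{n\Lambda(j/n)}\cosh^ny.$$

Since $\Lambda(t)/t^2$ increases, $\Lambda(j/n)\le\Lambda(\tau)j^2/d^2$. With (A.3), this gives $|q(z)|\le e^{o(n)}\cosh^ny$. Lemma 2 completes the proof. ∎

### A.2 Proof of Proposition 2

**Step 1: A mixture that imitates $p=0$.** Choose $\eta>0$ and then $\gamma>0$ so that

$$\gamma<\min\Big\{\frac{c\eta}2,\ \frac12-\frac\beta{2b}-\beta\eta\Big\}.$$

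Put $\ell=\lceil\eta\log G\rceil$, $A=e^{\beta(n+\ell)}$ and $\kappa=e^{-c\ell/2}$. For a signed measure $\nu$ on $\mathcal I$, write $m_\nu(s)=\int f_{n,p}(s)\,d\nu(p)$, and let $\|\nu\|$ be its total variation.

In $\mathbb R^{n+1}$, let $\mathcal K_1$ be the convex hull of the vectors $\pm Af_{n,p}$ with $p\in\mathcal I$. Let $\mathcal K_2$ be the convex hull of the vectors $(y_s\sqrt{f_{n,p}(s)})_s$ with $p\in\mathcal I$ and $\|y\|\le\kappa$. These sets are compact, with support functions $A\|v\|_{\rm b}$ and $\kappa\|v\|_{\rm s}$. By Lemma 1(b) and the separating hyperplane theorem, $(1,0,\dots,0)\in\mathcal K_1+\mathcal K_2$. Hence

$$\mathbf 1\{s=0\}=m_\nu(s)+x_s,\qquad\|\nu\|\le A,\qquad\sum_s\frac{x_s^2}{m_\mu(s)}\le\kappa^2,$$

for some signed measure $\nu$ and probability measure $\mu$ on $\mathcal I$. The last bound follows from Cauchy–Schwarz applied to the convex combination defining $x$, with $0/0=0$.

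It follows that $|\sum_sx_s|\le\kappa$, so $\nu(\mathcal I)\ge1/2$ for large $G$. Let $\bar\mu=(\mu+|\nu|/\|\nu\|)/2$ and $\psi=\nu(\mathcal I)^{-1}d\nu/d\bar\mu$. Then

$$\int\psi\,d\bar\mu=1,\qquad|\psi|\le4A,\qquad\sum_{s\ge1}\frac{m_{\psi\bar\mu}(s)^2}{m_{\bar\mu}(s)}\le8\kappa^2.\tag{A.4}$$

**Step 2: The two processes.** Let $\Delta=G^{-1/2+\gamma}$ and $\lambda=(\log G)^{-2}$. Let $\varphi$ be the density of a fair random sign plus an independent Laplace variable of scale $\lambda$. Define

$$\bar\varphi(t)=\frac{\varphi(t-\Delta)+\varphi(t+\Delta)}2,\qquad\dot\varphi(t)=\frac{\varphi(t-\Delta)-\varphi(t+\Delta)}2.$$

Since $\log\varphi$ is $1/\lambda$-Lipschitz, $|\dot\varphi|\le(\Delta/\lambda)\bar\varphi$. Under $\mathbb P_\pm$, draw $(\theta_g(1),p_g(1))$ from

$$\{\bar\varphi(t)\pm\dot\varphi(t)\psi(p)\}\,dt\,d\bar\mu(p).\tag{A.5}$$

Our choice of $\gamma$ gives $4A\Delta/\lambda\to0$, so (A.5) is a probability distribution for large $G$. Its first marginal is $\varphi(t\mp\Delta)$. Set $\alpha_g=\theta_g(0)=\theta_g(1)\mp\Delta$ and $p_g(0)=1$, and draw $W_g$ independently.

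Both processes are simple, with $B_0=\pm\Delta$ and $\alpha_g\sim\varphi$. We have $\varepsilon_g=0$ and $\max_g|\alpha_g|=O_p(1)$, so Assumptions 2.1, 2.2 and 4.1 hold. The oracle is a difference in means. Since $\alpha_g$ has bounded fourth moment and variance tending to one, $\sqrt G(B^\star-B_0)\to_dN(0,4)$.

**Step 3: Indistinguishability.** Control groups have the same distribution under both processes. In a treated group, $(S_g,\theta_g\mathbf 1\{S_g>0\})$ is sufficient. The event $S_g=0$ has the same probability under both processes, because $\int\dot\varphi=0$. For $s\ge1$, the densities are $\bar\varphi(t)m_{\bar\mu}(s)\pm\dot\varphi(t)m_{\psi\bar\mu}(s)$.

Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ and (A.4), the squared Hellinger distance for one group is at most $16\kappa^2\Delta^2/\lambda^2$. For all $G$ groups it is at most

$$16G^{2\gamma-c\eta}(\log G)^4\to0.$$

The total variation distance therefore vanishes. The events $|\hat B-\Delta|<\Delta$ and $|\hat B+\Delta|<\Delta$ are disjoint, which proves (a).

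**Part (b).** By (A.1), Step 1 applies with $A=e^{Ln}$ and $\mathcal K_2=\{0\}$. It gives $m_\nu(s)=\mathbf 1\{s=0\}$, and so $\nu(\mathcal I)=1$. Take $\bar\mu=|\nu|/\|\nu\|$ and $\psi=d\nu/d\bar\mu$, so that $|\psi|\le A$. With $\varphi$ the standard Laplace density and $\Delta=1/A$, (A.5) is a probability distribution. The two distributions in Step 3 now coincide. ∎

### A.3 Proof of Proposition 3

**Step 1: The mean of a weight.** Fix a group of size $n$ and condition on $F_g$. For a proper subspace $V$, put $p(V)=\mathbb P_{F_g}[R_1\not\subset V]$. The group is discarded if every $R_i$ lies in $V$. Assumption 2.2(b) therefore gives

$$p(V)\in\mathcal I_n:=[1-C^{1/n}e^{-c},1].$$

In the notation of Lemma 1, $v_n=v_{n-\ell}^\circ*o_\ell$. Hence $\|v_n\|_{\rm b}\le\delta_{n-\ell}$ and $\|v_n\|_{\rm s}^2\le e^{-c\ell}$.

Let $q=q_{v_n}$. Lemma 4 gives $\mathbb E_{F_g}[1-w_g]=\mathbb E\,\Pi(q;p_0,\dots,p_{J^*})$, with at most $k$ nodes, all in $\mathcal I_n$. By Newton's interpolation formula,

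$$\Pi(q;p_0,\dots,p_{J^*})=\sum_{j=0}^{J^*}q[p_0,\dots,p_j]\prod_{l<j}(-p_l).$$

Each divided difference equals $q^{(j)}/j!$ at some point of $\mathcal I_n$. Lemma 3 then yields

$$|\mathbb E_{F_g}w_g-1|\le e^{o(n)}\delta_{n-\ell}=e^{-(1-\eta)\beta n+o(n)}.$$

**Step 2: The second moment.** The counts in (5) are distinct integers in $[0,n]$, so

$$(1-w_g)^2\le kn^{2k-2}\sum_jv_n(S_j)^2.$$

Each $V_j$ equals $V_A=\sum_{i\in A}R_i$ for some set $A$ of $j<k$ units. There are at most $kn^{k-1}$ sets of fewer than $k$ units. For fixed $A$, given $(R_i)_{i\in A}$, the number of ranges not contained in $V_A$ is $\mathrm{Bin}(n-|A|,p(V_A))$. Summing over $A$, on the event that $V_A$ is proper, and applying Lemma 3 gives $\mathbb E_{F_g}(1-w_g)^2\le e^{-c\ell+o(n)}$.

All $o(n)$ terms are uniform in $F_g$, and the weights are bounded for each fixed $n$. Thus there is a constant $K$ such that, for all group sizes,

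$$|\mathbb E_{F_g}w_g-1|\le Ke^{-bn_g},\qquad\mathbb E_{F_g}(w_g-1)^2\le Ke^{-c\eta n_g/2}.\tag{A.6}$$

**Step 3: The second stage.** Since $G^{-1}\sum_ge^{-bn_g}\to0$, the share of groups below any fixed size vanishes. Hence $G^{-1}\sum_ge^{-c\eta n_g/2}\to0$, and $G^{-1}\sum_g(w_g-1)^2\to_p0$. It follows that $\hat Q-G^{-1}\sum_gX_g^\top X_g\to_p0$ and $\|\hat Q^{-1}\|=O_p(1)$.

Discarded groups have zero weight, and $\sum_gX_g^\top r_g=0$. Therefore

$$\hat Q(\hat\phi-\phi^\star)=\frac1G\sum_g(w_g-1)X_g^\top r_g+\frac1G\sum_gw_gX_g^\top\varepsilon_g.$$

Given $\mathcal F$, the first average has independent terms. By (A.6), its mean is $O_p(G^{-1}\sum_ge^{-bn_g})$ and its variance is $o_p(1/G)$. Given $\mathcal F$ and all $\tilde D_{g,i}$, the second average has independent mean-zero terms. Its variance is also $o_p(1/G)$, because

$$\frac1G\sum_gw_g^2\sigma_g^2\le\frac2G\sum_g\sigma_g^2+\frac{2\max_g\sigma_g^2}G\sum_g(w_g-1)^2\to_p0.$$

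This proves the expansion. Finally,

$$w_g\hat r_g-r_g=(w_g-1)r_g+w_gM_\Gamma\varepsilon_g-w_gX_g(\hat\phi-\phi^\star).$$

The preceding bounds give $G^{-1}\sum_g\|w_g\hat r_g-r_g\|^2\to_p0$. Cauchy–Schwarz then gives $\hat V-\hat V^\star\to_p0$. ∎

### A.4 Proof of Proposition 4

Drop the index $g$. Choose $\eta$ and $\ell$ as in Section 4.1, and put $m=n-2\ell$. If $\ell=0$ or $m\le k$, set $\tilde\theta=0$. This concerns finitely many $n$, and $\|\theta\|\le\varsigma/\underline p$. The constant $K$ may change from line to line.

**Step 1: Estimating $p^{-k}$.** Let $v=v_m^\circ$ and $u_0(s)=m\{1-v(s+1)\}/(s+1)$. Then $\mathbb E_{m-1,p}u_0=\{1-q_v(p)\}/p$. With $\nabla$ the forward difference, put

$$u=(-1)^{k-1}\binom{m-1}{k-1}\nabla^{k-1}u_0.$$

Repeated use of the identity $\frac d{dp}\mathbb E_{j,p}y=j\,\mathbb E_{j-1,p}\nabla y$ gives

$$\mathbb E_{m-k,p}u=p^{-k}-\frac{(-1)^{k-1}}{(k-1)!}\frac{d^{k-1}}{dp^{k-1}}\frac{q_v(p)}p.$$

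Also, $|u(s)|\le Km^k\sum_{j=1}^k(1+|v(s+j)|)$. By Lemma 3, uniformly over $p\in\mathcal I$, the statistic $u(S)$ estimates $p^{-k}$ with bias at most $e^{o(n)}\delta_m$ and second moment at most $e^{o(n)}$.

**Step 2: A preliminary estimator.** Let $U$ be uniform on the unit sphere of $\mathbb C^k$, independent of the data. Writing the Gaussian integral $\int_{\mathbb C^k}e^{-z^*H_2z}dz=\pi^k/\det H_2$ in polar coordinates shows that

$$1/\det H_2=\mathbb E[(U^*H_2U)^{-k}].$$

For each of the first $m-k$ units, draw a Bernoulli variable with success probability $U^*h_2(D_i)U$, independently given $U$ and the data. Let $S$ be their sum. Given $U$, it is binomial with success probability $U^*H_2U\in\mathcal I$. Thus $u(S)$ estimates $1/\det H_2$ with the bounds of Step 1.

Each entry of $\operatorname{adj}(H_2)H_1$ is a sum of products of $k$ population moments, exactly one of which comes from $H_1$. Evaluating these factors on $k$ further, distinct units gives an unbiased estimator $Z$ with $\mathbb E\|Z\|^2\le K\varsigma^2$. Then $t_0=u(S)Z$ satisfies

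$$\|\mathbb Et_0-\theta\|\le\varsigma e^{o(n)}\delta_m\le K\varsigma e^{-bn},\qquad\mathbb E\|t_0-\theta\|^2\le\varsigma^2e^{o(n)}.$$

**Step 3: Reducing the variance.** We use averaged stochastic approximation (Polyak and Juditsky, 1992). With the remaining units $D'_1,\dots,D'_{2\ell}$, set

$$t_j=t_{j-1}+h_1(D'_j)-h_2(D'_j)t_{j-1},\qquad\tilde\theta=\frac1\ell\sum_{j=\ell+1}^{2\ell}t_j.$$

The errors $e_j=t_j-\theta$ obey $e_j=(I-h_2(D_j'))e_{j-1}+\xi_j$, where $\xi_j=h_1(D_j')-h_2(D_j')\theta$ has mean zero. Thus $\mathbb Ee_j=(I-H_2)^j\mathbb Ee_0$, which gives the bias bound.

Since $\mathbb E(I-h_2)^2\preceq I-H_2\preceq e^{-c}I$, Minkowski's inequality gives

$$\|e_j\|_{L^2}\le e^{-c/2}\|e_{j-1}\|_{L^2}+K\varsigma.$$

Hence $\mathbb E\|e_j\|^2\le K\varsigma^2$ for $j\ge\ell$. For $j\ge i\ge\ell$,

$$|\mathbb Ee_i^\top e_j|=|\mathbb Ee_i^\top(I-H_2)^{j-i}e_i|\le K\varsigma^2e^{-c(j-i)}.$$

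Summing gives $\mathbb E\|\tilde\theta-\theta\|^2\le K\varsigma^2/n$. Averaging over the auxiliary randomization preserves both bounds.

**Step 4: The second stage.** Given $\mathcal F$, the average $G^{-1}\sum_gX_g^\top(\tilde\theta_g-\theta_g)$ has mean $O_p(G^{-1}\sum_ge^{-bn_g})$ and variance $O_p(G^{-2}\sum_gn_g^{-1})=o_p(1/G)$. Also, $G^{-1}\sum_g\|\tilde\theta_g-\theta_g\|^2\to_p0$. The conclusions follow as in Section A.3. ∎

### A.5 Technical Lemmas

Let $v$ and $v'$ be functions on $\{0,\dots,n\}$ and $\{0,\dots,n'\}$. Define

$$(v*v')(s)=\mathbb E[v(S)v'(S')\mid S+S'=s],$$

where $S\sim\mathrm{Bin}(n,p)$ and $S'\sim\mathrm{Bin}(n',p)$ are independent. The conditional distribution is hypergeometric, so it does not depend on $p$. Let $o_\ell(s)=\mathbf 1\{s=0\}$ on $\{0,\dots,\ell\}$. Then $\|o_\ell\|_{\rm b}=\|o_\ell\|_{\rm s}^2=e^{-c\ell}$.

**Lemma 1.** *(a) Both norms are submultiplicative under $*$. The limit in (3) exists and is finite, and $\delta_n\ge e^{-\beta n}$.*

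*(b) For every $v$ on $\{0,\dots,n\}$ and every integer $\ell\ge0$,*

$$|v(0)|\le\max\{e^{\beta(n+\ell)}\|v\|_{\rm b},\ e^{-c\ell/2}\|v\|_{\rm s}\}.$$

*Proof.* Submultiplicativity follows from independence and Jensen's inequality. Since $(v*v')(0)=v(0)v'(0)$, we have $\delta_{n+n'}\le\delta_n\delta_{n'}$. Fekete's subadditivity lemma and (A.1) give (a).

For (b), suppose $|v(0)|>e^{-c\ell/2}\|v\|_{\rm s}$. Then $(v*o_\ell)/v(0)$ is feasible in (3), so $e^{-\beta(n+\ell)}\le\|v\|_{\rm b}/|v(0)|$. ∎

**Lemma 2.** *Suppose that, for large $n$, real polynomials $q_n$ of degree at most $n$ satisfy $q_n(0)\ge1/2$ and $\max_{\mathcal I}|q_n|\le e^{-bn+o(n)}$. Suppose also that $|q_n(z)|\le K_n(|z|+|1-z|)^n$ on $\mathbb C$, with $K_n=e^{o(n)}$. Then $\beta\ge b$.*

*Proof.* Write $q_n=q_v$. The polynomial

$$\sum_s\binom nsv(s)\zeta^s=(1+\zeta)^nq_n\Big(\frac\zeta{1+\zeta}\Big)$$

has modulus at most $K_n(1+|\zeta|)^n$. Cauchy's estimate on $|\zeta|=p/(1-p)$ gives $|v(s)|f_{n,p}(s)\le K_n$. Integrating over $p\in(0,1)$ yields $|v(s)|\le(n+1)K_n$. Lemma 1(b) with $\ell=\lceil\eta n\rceil$ then implies $(1+\eta)\beta\ge b$ for every $\eta>0$. ∎

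**Lemma 3.** *Let $\mathcal I_n=[\underline p_n,1]$, where $\underline p_n\le\underline p$ and $\underline p_n\to\underline p$. Uniformly over $v$ on $\{0,\dots,n\}$ and $0\le j\le i\le k$,*

$$\max_{\mathcal I_n}|q_v^{(j)}|\le e^{o(n)}\|v\|_{\rm b},\qquad\max_{p\in\mathcal I_n}\mathbb E_{n-i,p}v(S+j)^2\le e^{o(n)}\|v\|_{\rm s}^2.$$

*Proof.* Chebyshev's polynomial inequality extends the bounds on $q_v$ and $q_{v^2}$ from $\mathcal I$ to $\mathcal I_n$ at the cost of a factor $e^{o(n)}$. By Markov's polynomial inequality, each derivative costs a factor $O(n^2)$. This proves the first claim.

For $p\le1-1/n$, the second claim follows from

$$f_{n,p}(s+j)\ge p^j(1-p)^{i-j}f_{n-i,p}(s).$$

For $p>p'=1-1/n$, first use $f_{n-i,p}\le(p')^{-n}f_{n-i,p'}\le4f_{n-i,p'}$. ∎

Let $\Pi(y;x_0,\dots,x_J)$ be the value at zero of the polynomial of degree at most $J$ that interpolates $y$ at $x_0,\dots,x_J$. When $y$ is a polynomial, we allow repeated nodes through Hermite interpolation, which makes $\Pi$ continuous in the nodes.

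**Lemma 4 (Interpolation Identity).** *Let $R_1,R_2,\dots$ be i.i.d. random subspaces of $\mathbb R^k$, with $p(V)=\mathbb P[R_1\not\subset V]>0$ for every proper subspace $V$. Let $V_0\subsetneq\dots\subsetneq V_{J^*}$ be the proper partial sums of the infinite sequence, and put $p_j=p(V_j)$. Define $S_0,\dots,S_J$ from the first $n$ terms, as in Section 4.1. Then, for every $v$ on $\{0,\dots,n\}$,*

$$\mathbb E\,\Pi(v;S_0,\dots,S_J)=\mathbb E\,\Pi(q_v;p_0,\dots,p_{J^*}).$$

*Proof.* For distinct positive $x_j$, partial fractions give

$$\prod_j\frac{x_j}{x_j+x}=\sum_j\frac{x_j}{x_j+x}\prod_{l\ne j}\frac{x_l}{x_l-x_j}.\tag{A.7}$$

The factor $x_j/(x_j+x)$ is the Laplace transform of an exponential variable with rate $x_j$. For $x_j\le1$, it is also the generating function, evaluated at $1/(1+x)$, of a geometric variable on $\{1,2,\dots\}$ with success probability $x_j$. In either case, (A.7) expresses the tail of an independent sum as a linear combination of the individual tails.

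Let $T^*$ be the first index at which the partial sum equals $\mathbb R^k$. The first range not contained in a given subspace is independent of the time spent waiting for it. So, given the chain $(V_j)$, the variable $T^*$ is a sum of independent geometric variables with parameters $p_j$. By (A.7) and continuity in the nodes,

$$\mathbb P[T^*>m]=\mathbb E\,\Pi\big(p\mapsto(1-p)^m;\ p_0,\dots,p_{J^*}\big).\tag{A.8}$$

Now give the $n$ sampled units independent standard exponential arrival times, independent of the data, and sort the units by arrival. The sorted sample is again i.i.d. and is independent of the ordered times. We may therefore compute the counts in this order. Let $\tau$ be the first time at which the arrived ranges span $\mathbb R^k$, with $\tau=\infty$ if they never do.

Given the unsorted sample, the span of the arrived ranges is a continuous-time Markov chain. It leaves $V$ at rate $\#\{i:R_i\not\subset V\}$, since none of those units has yet arrived. Given the states visited, the holding times are independent exponentials with the distinct rates $S_j$. For $z=e^{-t}$, (A.7) gives

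$$\mathbb P[\tau>t]=\mathbb E\,\Pi(s\mapsto z^s;\ S_0,\dots,S_J).$$

This includes the case $S_J=0$, in which both the conditional probability and the interpolated value equal one.

On the other hand, the number $N$ of arrivals by time $t$ is $\mathrm{Bin}(n,1-z)$ and is independent of the sorted sample. Thus $\mathbb P[\tau>t]=\mathbb P[T^*>N]$. Moreover,

$$\mathbb E(1-p)^N=(1-p+pz)^n=\mathbb E_{n,p}z^S.$$

Averaging (A.8) over $m=N$ proves the identity for $v(s)=z^s$. These functions, for $z\in(0,1)$, span all functions on $\{0,\dots,n\}$, and both sides of the identity are linear in $v$. ∎
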